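# A sequential quadratic method with optimal dependence on the accuracy for separable convex polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating the minimizer of a convex cubic to accuracy $\varepsilon$ in an interval of length $R$ requires $\Omega(\log\log(R/\varepsilon))$ arithmetic operations. For separable convex polynomial programs, the known data-independent upper bounds that are polynomial in the dimension grow like $\log(R/\varepsilon)$. In this paper we close this gap. With linear equality constraints given by an integer matrix, and box constraints of width at most $R$, we show that $\log\log(R/\varepsilon)$ unit-cost operations suffice, up to a factor polynomial in the dimension, the degree and the encoding length of the matrix. The method keeps the constraints in the subproblems and replaces each cost by a piecewise quadratic function. It also allows a nonseparable convex quadratic term, and it covers costs whose third derivative is controlled by the second away from finitely many known points. For a fixed constant in this condition, it reaches backward error $\delta$ after $O(n\log\log(R/\delta))$ exactly solved quadratic programs, whatever the matrices and the magnitudes of the costs. Neither strict complementarity nor nondegeneracy is assumed. As $\delta\to0$, this number of rounds is optimal up to an absolute constant among deterministic methods that evaluate the costs at boundedly many points per round.

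**Keywords:** Separable convex programming, Convex quadratic programming, Sequential quadratic programming, Arithmetic complexity

## 1 Introduction

In this paper we ask how many quadratic programs must be solved in order to minimize a convex function with separable nonlinear terms, subject to linear equality and box constraints. Our main application is to polynomial costs.

Our starting point is the augmented Lagrangian method of Bueno, Haeser and Santos [2]. It keeps the equality constraints in the subproblems and replaces the bounds by piecewise quadratic functions of one variable. Its authors prove finite convergence for linear and strictly convex quadratic programs, under hypotheses that include regularity and strict complementarity, and they propose it as a solver for the subproblems of sequential quadratic programming. For the nonlinear problem behind those subproblems, the natural counterpart of finite convergence is the doubly logarithmic iteration count of Newton's method. The usual results of this kind are local. They apply after the active constraints have been identified, in a neighborhood whose size depends on the data. We show that a bound of this kind can hold from the first iteration.

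The question also has a history in complexity theory. Tardos [19] solved linear programs with a number of arithmetic operations that depends only on the constraint matrix. For separable convex quadratic costs, the same was achieved by Végh [20] on networks, and recently by Cui, Li and Miao [6] for all integer matrices. Degree two is the limit. Using a theorem of Renegar [17], Hochbaum [10] showed that for higher degrees $\Omega(\log\log(R/\varepsilon))$ operations are needed to come within $\varepsilon$ of a solution in a box of width $R$.

The upper bounds of Hochbaum and Shanthikumar [11] and Chubanov [3] depend polynomially on $\log(R/\varepsilon)$. Doubly logarithmic bounds are known in one variable [17, 21], and for general algebraic problems at a cost exponential in the dimension [18]. They are also known for self-concordant minimization, with an additional term proportional to the initial objective gap [16]. To our knowledge, no earlier bound for separable polynomial costs is at once polynomial in the dimension, independent of the cost coefficients and doubly logarithmic in the accuracy.

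We prove three results.

- Consider a convex quadratic plus $n$ convex costs of one variable, which satisfy a third-derivative condition with constant $\alpha$ away from known points (Assumption 1). Backward error $\delta$ is reached after $O(n(\log\log(R/\delta)+\log\alpha))$ exactly solved quadratic programs, whose number of variables is bounded independently of $\delta$ (Theorem 3).
- Separable convex piecewise polynomial programs with an integer constraint matrix are solved to accuracy $\varepsilon$ in $\log\log(R/\varepsilon)$ unit-cost operations, times a polynomial in the dimensions, the degree, the number of pieces and the encoding length of the matrix (Theorem 4). This matches the lower bound in its dependence on $R/\varepsilon$. Here the algorithm of [6] solves the subproblems.
- For small $\delta$, every deterministic method that learns the costs through batches of evaluations of bounded size needs $\Omega(n\log\log(1/\delta))$ batches on the class of Theorem 3 (Theorem 5).

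Several ingredients have precedents. Adaptive refinement of piecewise linear models is classical [1, 13]. Searching for the order of magnitude of a root before starting a quadratically convergent iteration appears in [17, 21]. Our analysis shows that each subproblem gives correct information on at least one variable, although we cannot tell which. This is in the spirit of Clarkson's algorithms [4]. We keep the models small by setting aside every second breakpoint, a halving device familiar from [14].

Section 2 presents the method and proves its global convergence. Section 3 deals with the subproblems. The doubly logarithmic bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains final remarks.

**Notation:** Logarithms are in base two, except for $\ln$. The subdifferential of a convex function $f$ is $\partial f$, and $\langle A\rangle$ is the binary encoding length of $A$. An *operation* is an addition, subtraction, multiplication, division or comparison.

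## 2 The sequential quadratic method

We consider the problem

$$\text{Minimize } \tfrac12x^TQx+\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b,\ \ \ell\le x\le u, \tag{1}$$

where $Q$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ with $m\ge0$, and $\ell<u$ are finite. We assume that the constraints are consistent. Each $f_i$ is closed and convex, finite on $(\ell_i,u_i)$, and equal to $+\infty$ outside $[\ell_i,u_i]$. Linear terms are included in the $f_i$. The method only evaluates right derivatives of the $f_i$ at interior points.

Accuracy is measured by a backward error, similar to the $\Delta$-feasibility of [20].

**Definition 1.** *A point $x$ satisfying the constraints of (1) is a $\delta$-solution if there are $\lambda\in\mathbb R^m$ and $\tilde x\in\mathbb R^n$ with $\|\tilde x-x\|_\infty\le\delta$ and*

$$-[Qx+A^T\lambda]_i\in\partial f_i(\tilde x_i),\qquad i=1,\dots,n.$$

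Thus $x$ is an exact solution after each cost, together with its bounds, has been translated by at most $\delta$.

The parameters of the method are $\delta>0$, $\alpha\ge1$, and finite sets $S_i\subset[\ell_i,u_i]$ that contain $\ell_i$ and $u_i$. The elements of $S_i$ are called *special points*. Let $s=\max_i|S_i|$, fix $R\ge\max\{4\delta,\|u-\ell\|_\infty\}$, and put

$$K=\lceil\log\log(R/\delta)\rceil,\qquad \beta_j=2^{2^j}\quad(j=0,\dots,K).$$

These numbers are found by repeated squaring, and $\beta_K\ge R/\delta$.

Each interval $[\ell_i,u_i]$ is divided by breakpoints into *elementary cells*. The initial breakpoints are the special points and, for consecutive special points $\sigma<\sigma'$, the midpoint $(\sigma+\sigma')/2$. If $\sigma'-\sigma>2\delta$, we also include $\sigma+\delta$ and $\sigma'-\delta$. An elementary cell of length at most $\delta$ is *short*. Short cells are never divided.

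The first and last cells, $[\ell_i,\ell_i']$ and $[u_i',u_i]$, are short. Let $\varphi_i$ be the right derivative of $f_i$ on $[\ell_i',u_i']$, extended by the constant values $\varphi_i(\ell_i')$ and $\varphi_i(u_i')$ on these two cells. Then $\varphi_i$ is bounded and nondecreasing on $[\ell_i,u_i]$.

The subproblem uses a coarser division of $[\ell_i,u_i]$ into *active cells*. An active cell is either elementary or *composite*. A composite cell is obtained by merging two adjacent cells, and it keeps a record of these two parts. At iteration $k$, let $\psi_i^k$ be the continuous function that is affine on each active cell and agrees with $\varphi_i$ at the endpoints of these cells. The subproblem is

$$\text{Minimize } \tfrac12x^TQx+\sum_{i=1}^n\int_{\ell_i}^{x_i}\psi_i^k(t)\,dt\quad\text{subject to } Ax=b,\ \ \ell\le x\le u. \tag{2}$$

Its objective is convex and piecewise quadratic, and it has a solution by compactness.

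---

**Algorithm 1** Sequential quadratic method

**Step 0 (initialization):** Make all initial cells active, give them generation $0$, and set $k\leftarrow1$.

**Step 1 (solve subproblem):** Find a solution $x^k$ of (2).

**Step 2 (stopping criterion):** Call $i$ *unsettled* if $x_i^k$ is interior to an active cell on which $\psi_i^k$ has positive slope and which is not a short elementary cell. Call $i$ *settled* otherwise. If all indices are settled, return $x^k$.

**Step 3 (update breakpoints):** For each unsettled $i$, take the active cell containing $x_i^k$. If it is composite, replace it by its two parts. If it is elementary, replace it by its children, defined in Section 2.1.

**Step 4 (merge cells):** If $k$ is a multiple of $2n$, then for every $i$ merge the first active cell with the second, the third with the fourth, and so on. An unpaired last cell is left as it is.

**Step 5 (repeat):** Set $k\leftarrow k+1$ and return to Step 1.

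---

### 2.1 Breakpoint update

Let $I$ be an elementary cell selected in Step 3, with length $h$ and generation $j$. It is not short, so all its points have a common nearest special point $\sigma$, and $p=\operatorname{dist}(I,S_i)\ge\delta$. We define

$$\theta(I)=\alpha h/p.$$

The candidate breakpoints are chosen as follows.

- If $j<K$, take the point at distance $p\,\beta_{K-j-1}$ from $\sigma$, on the same side as $I$.
- If $j\ge K$, set $r=\theta(I)h/4+\delta$. Take the midpoint of $I$, any point of $[x_i^k-2r,\,x_i^k-r]$, and any point of $[x_i^k+r,\,x_i^k+2r]$.

The candidates interior to $I$ divide it into at most four elementary cells. These are its *children*, and they have generation $j+1$. If no candidate is interior, $I$ is its own only child.

The first rule is a binary search for the exponent of the distance to $\sigma$. The second combines bisection with a narrow bracket around the current iterate.

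### 2.2 Convergence Analysis

The constraints of (2) are linear, so there are $\lambda^k$ and $y^k$ such that

$$Qx^k+y^k+A^T\lambda^k=0. \tag{3}$$

Here $y_i^k=\psi_i^k(x_i^k)$ if $\ell_i<x_i^k<u_i$, while $y_i^k\le\varphi_i(\ell_i)$ if $x_i^k=\ell_i$, and $y_i^k\ge\varphi_i(u_i)$ if $x_i^k=u_i$. We first justify the stopping criterion.

**Lemma 1.** *If Algorithm 1 stops at iteration $k$, then $x^k$ is a $\delta$-solution, with multiplier $\lambda^k$.*

*Proof.* Fix $i$ and omit the indices. We need a minimizer $\tilde x$ of $t\mapsto f(t)-yt$ within $\delta$ of $x$.

If $x<\ell'$, then $y\le\varphi(\ell')$ because the index is settled. Hence there is a minimizer in $[\ell,\ell']$. The case $x>u'$ is symmetric.

Let $x\in[\ell',u']$. If $x$ is an endpoint of an active cell, or lies in an active cell of slope zero, then $y=\varphi(x)$ and we take $\tilde x=x$. Otherwise $x$ is interior to a short cell $[a,a']\subset[\ell',u']$. Then $\varphi(a)\le y\le\varphi(a')$, so there is a minimizer in $[a,a']$. □

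To count iterations, fix any $T$ such that the algorithm does not stop at iterations $1,\dots,T$. We compare these iterates with the solution of one auxiliary problem, which is used only in the analysis.

On every short cell present after iteration $T$, replace $\varphi_i$ by its affine interpolant. Call the resulting function $\bar\varphi_i$. It is bounded and nondecreasing, and it agrees with $\varphi_i$ at every breakpoint created so far. Let $\bar f_i$ be its integral on $[\ell_i,u_i]$, extended by $+\infty$. Problem (1) with the Lipschitz costs $\bar f_i$ has a solution $\bar x$, and multipliers with

$$Q\bar x+\bar y+A^T\bar\lambda=0,\qquad \bar y_i\in\partial\bar f_i(\bar x_i). \tag{4}$$

We say that a cell $[a,a']$ of variable $i$ *holds the target* if

$$a+\varphi_i(a)\le\bar x_i+\bar y_i<a'+\varphi_i(a').$$

The function $t+\varphi_i(t)$ is strictly increasing. Hence at most one active cell of each variable holds the target, and when that cell is divided, exactly one of its parts does. Any two points in the graph of $\partial\bar f_i$ are comparable componentwise. Therefore a cell that holds the target satisfies

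$$a\le\bar x_i\le a',\qquad \varphi_i(a)\le\bar y_i\le\varphi_i(a'). \tag{5}$$

The next lemma is the only place where the coupling between the variables enters the iteration count.

**Lemma 2.** *For each $k\le T$ there is an unsettled index $i$ such that*

$$(x_i^k-\bar x_i)(y_i^k-\bar y_i)\le0. \tag{6}$$

*For any such index, the active cell containing $x_i^k$ holds the target.*

*Proof.* By (3), (4) and $A(x^k-\bar x)=0$,

$$\sum_{i=1}^n(x_i^k-\bar x_i)(y_i^k-\bar y_i)=-(x^k-\bar x)^TQ(x^k-\bar x)\le0. \tag{7}$$

The functions $\psi_i^k$ and $\bar\varphi_i$ agree at the endpoints of active cells, on active cells of slope zero, and on active short cells. So if $i$ is settled, then $y_i^k\in\partial\bar f_i(x_i^k)$, and its term in (7) is nonnegative by monotonicity. At least one index is unsettled, so (6) holds for some unsettled $i$.

Let $[a,a']$ be its active cell. We have $a<x_i^k<a'$ and $\varphi_i(a)<y_i^k<\varphi_i(a')$. If $\bar x_i+\bar y_i\le a+\varphi_i(a)$, comparability gives $\bar x_i\le a$ and $\bar y_i\le\varphi_i(a)$. The product in (6) would then be positive. The inequality $\bar x_i+\bar y_i\ge a'+\varphi_i(a')$ is excluded in the same way. □

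For each $k\le T$ choose one such index and call it the *witness* of iteration $k$. Let $N_i$ be the number of iterations at which $i$ is the witness and its active cell is elementary. We now show that merging cells costs at most a factor of two.

**Lemma 3.** $T\le2\sum_{i=1}^nN_i$.

*Proof.* Fix an index $i$ that is a witness at least once. At all times, exactly one of its elementary cells holds the target. Consider the number of composite cells that contain this cell, counting both the active one and those recorded inside it.

This number is initially zero. Step 3 never increases it, and each merging in Step 4 increases it by at most one. By Lemma 2, it decreases by one whenever $i$ is the witness and its active cell is composite. Hence this last event occurs at most $T/(2n)$ times. Summing over $i$ gives $T\le\sum_iN_i+T/2$. □

It remains to bound $N_i$, which is a question in one variable. Let $I_1,\dots,I_{N_i}$ be the cells counted by $N_i$, in chronological order, and let $h_j$ be the length of $I_j$. They all hold the target, so $I_{j+1}$ is a child of $I_j$ or a descendant of one. In particular, $I_j$ has generation at least $j-1$, and

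$$h_j>\delta\ \text{ for all } j,\qquad h_{j+1}\le h_j/2\ \text{ for } j\ge K+1. \tag{8}$$

**Theorem 1.** *For any choice of $\alpha$ and of the special points, Algorithm 1 returns a $\delta$-solution of (1) after at most $2n(K+\lceil\log(R/\delta)\rceil)+1$ iterations.*

*Proof.* By (8) and $h_j\le R$, we have $N_i\le K+\lceil\log(R/\delta)\rceil$. Lemma 3 then bounds every admissible $T$, and Lemma 1 applies when the algorithm stops. □

For separable problems, the backward error controls the distance to a solution. A *circuit* is a nonzero vector of $\ker A$ with minimal support. Let $\kappa$ be the largest ratio between the absolute values of two nonzero entries of a circuit, with $\kappa=1$ if there is no circuit. Every $z\in\ker A$ is a sum of at most $n$ circuits whose nonzero entries have the same signs as the corresponding entries of $z$ (see [9]). The following proximity argument is standard [5, 11].

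**Lemma 4.** *Let $Q=0$ and suppose that the optimal value of (1) is finite. For every $\delta$-solution $x$ there is a solution $x^*$ with $\|x-x^*\|_\infty\le n\kappa\delta$.*

*Proof.* Take $\tilde x$ and $\lambda$ from Definition 1 and put $y=-A^T\lambda$. Choose a solution $x^*$ closest to $x$ in the $1$-norm, and decompose $z=x^*-x$ into circuits as above.

Suppose that one of these circuits, $g$, has $|z_i|>\delta$ throughout its support. There, $g_i$ has the sign of $x_i^*-\tilde x_i$. For small $\tau>0$, each $x_i^*-\tau g_i$ thus lies between $\tilde x_i$ and $x_i^*$. Since $\tilde x_i$ minimizes $f_i(t)-y_it$ and $y^Tg=0$, the point $x^*-\tau g$ is also a solution. It is closer to $x$, a contradiction.

Hence every circuit in the decomposition has an entry with $0<|g_i|\le|z_i|\le\delta$. This gives $\|g\|_\infty\le\kappa\delta$, and the result follows by summation. □

## 3 Solving the subproblem

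In this section we show that (2) is a quadratic program of the form studied in [2], with a number of variables that does not grow with the accuracy.

**Lemma 5.** *Subproblem (2) is equivalent to a convex quadratic program with equality and box constraints in at most $n(12n+4s)$ variables. The columns of its equality matrix are copies of columns of $A$. Its Hessian is diagonal if $Q=0$.*

*Proof.* Put $C_0=\max\{4s,6n\}$. Each variable starts with at most $C_0$ active cells. An iteration adds at most three, so at most $6n$ are added before the next merging. That merging leaves at most $\lceil(C_0+6n)/2\rceil\le C_0$. Hence a variable never has more than $C_0+6n\le12n+4s$ active cells.

For an active cell $[a,a']$ of variable $i$ on which $\psi_i^k$ has slope $\mu$, introduce a variable $\xi\in[0,a'-a]$ with cost $\varphi_i(a)\xi+\mu\xi^2/2$. Replace $x_i$ by $\ell_i$ plus the sum of its new variables. Since $\psi_i^k$ is nondecreasing, a cheapest way to represent a given $x_i$ is to fill the cells from left to right. The resulting cost is $\int_{\ell_i}^{x_i}\psi_i^k$. □

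Apart from this quadratic program, an iteration needs at most $3n$ derivative evaluations and $O(n(n+s))$ operations to maintain the cells. Any exact solver may be used in Step 1. For our operation counts we use the following result.

**Theorem 2** (Cui, Li and Miao [6]). *Let $A$ be an integer matrix. A separable convex quadratic function with rational coefficients can be minimized over $\{x: Ax=b,\ x\ge0\}$, for rational $b$, with a number of operations polynomial in the dimensions of $A$ and in $\langle A\rangle$. The algorithm returns an exact primal-dual solution or certifies infeasibility or unboundedness. Its intermediate numbers have length polynomial in that of the input.*

Upper bounds are brought to this form with slack variables. For network flow constraints, the strongly polynomial algorithm of Végh [20] can be used instead.

## 4 Doubly logarithmic convergence

We now show that the term $\log(R/\delta)$ in Theorem 1 can be replaced by its logarithm. The hypothesis concerns each cost separately. It does not involve $A$, $b$, $Q$ or the solution.

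**Assumption 1.** *For each $i$ and each $t\in[\ell_i,u_i]$ with $\operatorname{dist}(t,S_i)\ge\delta$, the function $f_i$ is three times continuously differentiable near $t$, and*

$$|f_i'''(t)|\operatorname{dist}(t,S_i)\le\alpha f_i''(t).$$

This is a version, with several singular points, of a condition used in interior point methods [8, 16]. It is preserved when $f_i$ is multiplied by a positive number or a linear term is added. On $[0,u_i]$ with $S_i=\{0,u_i\}$, it holds for $t\ln t$ with $\alpha=1$, for $-\ln t$ with $\alpha=2$, and for $t^\gamma$, $\gamma\ge1$, with $\alpha=\max\{1,|\gamma-2|\}$. Kinks and zeros of $f_i''$ are allowed at special points.

The first $K$ generations make a cell no longer than its distance to the special points.

**Lemma 6.** *If an elementary cell $I$ is not short and has generation at least $K$, then $\theta(I)\le\alpha$.*

*Proof.* We claim that $(p+h)/p\le\beta_{K-j}$ for every cell of generation $j\le K$ that is not short. For $j=0$ this follows from $p\ge\delta$ and $p+h\le R$. Since $\beta_{K-j}=\beta_{K-j-1}^2$, the first rule of Section 2.1 gives the claim for the children. At generation $K$ we obtain $p+h\le2p$, that is, $h\le p$. This inequality passes to subintervals. □

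Once $\theta$ is small, the bracket around the witness is correct.

**Lemma 7.** *Let Assumption 1 hold and let $i$ be the witness of iteration $k$. Suppose that its active cell $I$ is elementary, has generation at least $K$ and length $h$, and satisfies $\theta=\theta(I)\le1/4$. Then the child of $I$ that holds the target has length at most $\theta h+4\delta$.*

*Proof.* Omit the indices $i$ and $k$. On $I$ we have $|\varphi''|\le(\alpha/p)\varphi'$. By Gronwall's inequality,

$$\varphi'(t)\le e^{\theta}\varphi'(t')\qquad\text{for all } t,t'\in I.$$

The slope $\mu>0$ of $\psi$ on $I$ is a value of $\varphi'$. Hence $\varphi$ is strictly increasing on $I$, and $|\varphi''|\le(\alpha/p)e^\theta\mu$ there.

Let $x'\in I$ satisfy $\varphi(x')=y=\psi(x)$. The error formula for linear interpolation gives

$$|x-x'|=\frac{|\varphi(x')-\psi(x')|}{\mu}\le\frac{h^2}{8}\,\frac{\alpha}{p}\,e^\theta<\frac{\theta h}{4}. \tag{9}$$

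The restriction of $\bar\varphi$ to $I$ is continuous, so (4) and (5) give $\bar y=\bar\varphi(\bar x)$. The functions $\bar\varphi$ and $\varphi$ differ only inside short cells, and they agree at the endpoints of those cells. Thus there is $\bar t\in I$ with $\varphi(\bar t)=\bar y$ and $|\bar t-\bar x|\le\delta$.

If $\bar x>x$, then (6) gives $\bar y\le y$. Hence $\bar t\le x'$ and $x<\bar x\le x'+\delta$. If $\bar x<x$, we find in the same way that $x'-\delta\le\bar x<x$. In all cases (9) yields

$$|\bar x-x|<\theta h/4+\delta=r.$$

So $\bar x$ lies strictly between the two bracketing candidates, which are at most $4r$ apart. By (5), the child that holds the target contains $\bar x$. It has neither candidate in its interior, so its length is at most $4r=\theta h+4\delta$. □

We can now prove the main iteration bound.

**Theorem 3.** *Under Assumption 1, Algorithm 1 returns a $\delta$-solution of (1) after solving at most*

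$$2n\Big(2\lceil\log\log(R/\delta)\rceil+\lceil\log\alpha\rceil+6\Big)+1$$

*convex quadratic programs, each with at most $n(12n+4s)$ variables.*

*Proof.* By Lemmas 1, 3 and 5, it suffices to show that $N_i\le2K+\lceil\log\alpha\rceil+6$. Put $j_0=K+\lceil\log\alpha\rceil+3$ and suppose, to the contrary, that $N_i\ge j_0+K+4$.

Write $\theta_j=\theta(I_j)$. The cells $I_j$ are nested, so $\theta_{j+1}\le\theta_jh_{j+1}/h_j$. Lemma 6 gives $\theta_{K+1}\le\alpha$, and then (8) gives $\theta_j\le1/4$ for $j\ge j_0$. By Lemma 7,

$$h_{j+1}\le\theta_jh_j+4\delta\qquad(j\ge j_0). \tag{10}$$

Whenever $j\ge j_0$ and $\theta_jh_j\ge4\delta$, it follows that $h_{j+1}\le2\theta_jh_j$, and therefore

$$2\theta_{j+1}\le(2\theta_j)^2.$$

If $\theta_jh_j\ge4\delta$ held for all $j=j_0,\dots,j_0+K$, we would get $2\theta_{j_0+K}\le2^{-2^K}\le\delta/R$. This gives $\theta_{j_0+K}h_{j_0+K}\le\delta/2$, a contradiction.

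Hence $\theta_jh_j<4\delta$ for some $j$ in this range. By (10), $h_{j+1}<8\delta$. Three halvings give $h_{j+4}<\delta$, which contradicts (8). □

We turn to polynomial costs. Suitable special points can be computed by Algorithm 1 itself, in one variable.

**Lemma 8.** *Let $f$ be a polynomial of degree at most $d$, where $d\ge2$, that is convex on $[\ell,u]$, and let $R\ge\max\{4\delta,u-\ell\}$. With $O(d^3(d+\log\log(R/\delta)))$ operations one can compute a set of at most $d^2$ special points for which $f$ satisfies Assumption 1 with $\alpha=4^d$.*

*Proof.* If $f'''=0$, take $\{\ell,u\}$. Otherwise we may assume that $d\ge3$ is the degree of $f$. Say that a polynomial $g$ is *$(a,\eta)$-controlled by $S$* if

$$|g'(t)|\operatorname{dist}(t,S)\le a|g(t)|\qquad\text{for all } t\in[\ell,u] \text{ with } \operatorname{dist}(t,S)\ge\eta.$$

The nonzero constant $f^{(d)}$ is $(1,2^{-d}\delta)$-controlled by $\{\ell,u\}$. Suppose that $g=G'$ is nonzero and $(a,\eta)$-controlled by a set $S$ containing $\ell$ and $u$, with $a\ge1$. We construct $S'\supset S$ by which $G$ is $(4a,2\eta)$-controlled. After $d-2$ such steps we reach $f''$, which is nonnegative, and Assumption 1 follows.

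The set $\{t\in[\ell,u]:\operatorname{dist}(t,S)\ge\eta\}$ consists of fewer than $|S|$ closed intervals. Let $J$ be one of them with positive length. By Gronwall's inequality, a zero of $g$ in $J$ would force $g$ to vanish identically. Thus $G$ is strictly monotone on $J$.

If $G$ has strictly opposite signs at the endpoints of $J$, we run Algorithm 1 on $J$ with $n=1$, $Q=0$, no equality constraint and tolerance $\eta$. The derivative of the cost is whichever of $\pm G$ is increasing, and the special points are the endpoints of $J$. Assumption 1 holds with constant $a$, since the distance to these endpoints is at most the distance to $S$. The output lies within $\eta$ of the zero of $G$ in $J$. Adding all these outputs to $S$ gives $S'$.

Let $\rho=\operatorname{dist}(t,S')\ge2\eta$. The interval $H=[t-\rho/2,t+\rho/2]$ lies in one of the intervals $J$. Its interior points are farther than $\eta$ from $S'$, so none of them is a zero of $G$. On $H$ we have $|g'|\le(2a/\rho)|g|$. Integrating $g$ from $t$ to the endpoint of $H$ at which $|G|$ is smaller, we obtain

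$$|G(t)|\ge|g(t)|\int_0^{\rho/2}e^{-2az/\rho}\,dz=|g(t)|\,\frac{\rho}{2a}\,(1-e^{-a})\ge\frac{\rho\,|g(t)|}{4a}.$$

This is the required inequality.

Each added point corresponds to a different zero of one of $f'',\dots,f^{(d-1)}$. So the final set has at most $2+(d-1)(d-2)/2\le d^2$ points. By Theorem 3, each run takes $O(d+\log\log(R/\delta))$ iterations. An iteration costs $O(d)$ operations, because the model has one variable and at most $20$ cells. The sign tests cost $O(d^4)$ operations in total. □

**Theorem 4.** *Consider (1) with $Q=0$, an integer matrix $A$ and rational data. Let each $f_i$ be convex and continuous on $[\ell_i,u_i]$, and given by at most $q$ polynomial pieces of degree at most $d$. For $\varepsilon>0$ and $R\ge\max\{4\varepsilon,\|u-\ell\|_\infty\}$, one can compute an $\varepsilon$-solution that lies within $\varepsilon$ of an exact solution in the maximum norm, using*

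$$\operatorname{poly}(m,n,d,q,\langle A\rangle)\cdot\log\log(R/\varepsilon)$$

*operations. The polynomial factor does not depend on $b$, on the bounds or on the coefficients of the costs.*

*Proof.* Let $\bar\kappa$ be the product of the $1$-norms of the nonzero rows of $A$. It bounds every subdeterminant of $A$ in absolute value, so $\kappa\le\bar\kappa$ by Cramer's rule. Take $\delta=\varepsilon/(n\bar\kappa)$. Then

$$K=O\big(\log\log(R/\varepsilon)+\log(n+\langle A\rangle)\big).$$

We may assume that $d\ge2$. Apply Lemma 8 to each piece of $f_i$, and let $S_i$ be the union of the resulting sets. Assumption 1 holds with $\alpha=4^d$ and $s\le qd^2$. By Theorem 3, Algorithm 1 takes $O(n(K+d))$ iterations. By Lemma 5 and Theorem 2, each costs $\operatorname{poly}(m,n,d,q,\langle A\rangle)$ operations. Lemma 4 bounds the distance from the output to a solution. □

Theorem 4 charges one unit per operation, as does the lower bound that it matches. It does not bound the lengths of the numbers. These can be kept polynomial if rounding down is also available. In Lemma 8, run with tolerance $\eta/2$ and round each output to a multiple of $\eta/2$. In Section 2.1, choose the bracketing candidates to be multiples of $\delta$, which is possible because $r\ge\delta$. After $k$ iterations, every breakpoint is then an integer combination of $\delta$ and the special points, divided by $2^{k+1}$. So all subproblems have polynomial length, and the last assertion of Theorem 2 applies.

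The theorem covers, for example, Wardrop equilibria in multicommodity networks with polynomial latencies that are nonnegative and nondecreasing on $[0,\infty)$. Their usual convex formulation has a matrix with entries $0$ and $\pm1$, and its variables may be bounded by the total demand. Equilibrium flows are therefore found to within a fraction $\eta\le1/4$ of the total demand in $\log\log(1/\eta)$ operations, times a polynomial in the degree and in the numbers of nodes, arcs and commodities.

There is also a consequence for integer programs, where the bound of [11] is proportional to $\log R$.

**Corollary 1.** *In the setting of Theorem 4, let $A$ be totally unimodular, let $b,\ell,u$ be integer, and let $R\ge\max\{4,\|u-\ell\|_\infty\}$. An optimal integer point can be found with $\operatorname{poly}(m,n,d,q)\cdot\log\log R$ operations and $n$ evaluations of the floor function.*

*Proof.* Compute a $1$-solution $x$ by Theorem 4. Let $\hat f_i$ be the piecewise linear interpolant of $f_i$ at the integers. If $\tilde x_i$ minimizes $f_i(t)-y_it$, then $\lfloor\tilde x_i\rfloor$ or $\lceil\tilde x_i\rceil$ minimizes $\hat f_i(t)-y_it$. So $x$ is a $2$-solution for the costs $\hat f_i$. Since $\kappa=1$, Lemma 4 gives a solution for these costs within $2n$ of $x$.

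Restrict variable $i$ to $[\lfloor x_i\rfloor-2n,\ \lfloor x_i\rfloor+2n+1]\cap[\ell_i,u_i]$, and introduce one variable for each unit cell. We obtain a linear program with $O(n^2)$ variables, a totally unimodular matrix, and integer bounds and right-hand side. Tardos's algorithm [19] finds an optimal vertex in $\operatorname{poly}(m,n)$ operations. This vertex is integer, and $\hat f_i=f_i$ at the integers. □

## 5 Lower bounds

### 5.1 The number of rounds

The factor $n$ in Theorem 3 arises because we guarantee progress in only one variable per iteration. We now show that it cannot be removed.

Consider a deterministic method that knows $Q$ and the constraints. In each *round* it chooses at most $P$ points and receives the values and all derivatives of all the costs at these points. It may perform any computation between rounds. When $s=2$, Algorithm 1 is such a method, with $P=8n$ and one round per iteration. The proof below uses a resisting oracle in the sense of [15].

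**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $\nu,P,\tau$ be positive integers, let $n=2\nu$, and suppose that*

$$\log(1/\delta)\ge C\,\nu\,4^\tau\log(2P\nu\tau). \tag{11}$$

*Then there is a positive semidefinite $Q$ such that every deterministic method with at most $\nu\tau$ rounds fails to return a $\delta$-solution for some instance of (1). The instance has box $[-1,1]^n$, no equality constraints, and smooth costs satisfying Assumption 1 with $\alpha=1$ and $S_i=\{-1,1\}$.*

*Proof.* Fix a smooth function $\chi$ with compact support in $(-1,1)$ and $\chi(z)=z$ for $|z|\le1/2$. Let $c_0\ge1$ bound $|\chi''|$ and $|\chi'''|$. Put

$$\gamma_0=\frac1{16c_0(P\nu\tau+1)},\qquad\gamma_{k+1}=\gamma_k^4,\qquad B=\gamma_\tau^{-3},\qquad\omega=\frac{\delta}{B^2}.$$

Since $\log B=3\cdot4^\tau\log(1/\gamma_0)$, condition (11) with $C$ large implies

$$\delta<(4B)^{-\nu-1}<1/64. \tag{12}$$

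*The instances.* The variables are $v_1,w_1,\dots,v_\nu,w_\nu$, and we set $v_0=w_0=0$. The objective is

$$\sum_{j=1}^\nu\omega^j\Big[V_j(v_j)+W_j(w_j)-B(v_{j-1}-w_{j-1})(v_j+w_j)\Big],$$

where each $F\in\{V_j,W_j\}$ is smooth and satisfies

$$|F''-1|\le1/4,\qquad|F'''|\le1/4. \tag{13}$$

As separable costs we take $\omega^j(F(t)-t^2/4)$. They satisfy Assumption 1 by (13). What remains is a quadratic form that does not depend on the $V_j$ and $W_j$. With $a_j=\omega^{j/2}(v_j^2+w_j^2)^{1/2}$, this form is at least

$$\tfrac14\sum_ja_j^2-2\sqrt\delta\sum_ja_{j-1}a_j,$$

which is nonnegative by (12). It defines $Q$.

*Moving a root.* Suppose that $F'(\xi)=c$, that no answered query lies in $(\xi-\gamma,\xi+\gamma)$ for some $\gamma\le\gamma_0$, and that $|\xi'-\xi|\le\gamma^3$. Add to $F$ the function

$$t\mapsto(c-F'(\xi'))\,\gamma\,\chi\big((t-\xi)/\gamma\big).$$

No earlier answer changes, and now $F'(\xi')=c$. By (13), the coefficient $c-F'(\xi')$ has absolute value at most $2\gamma^3$. So $F''$ and $F'''$ change by at most $2c_0\gamma$. Every function starts as $t^2/2$ and will undergo at most one move for each of $\gamma_0,\dots,\gamma_\tau$. The total change is at most $4c_0\gamma_0\le1/4$, so (13) is preserved.

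*The answers.* We divide the rounds into $\nu$ phases of $\tau$ rounds. Phase $j$ begins with $V_j=W_j=t^2/2$ and a number $c_j\in[-1/2,1/2]$ at distance at least $\gamma_0$ from all earlier queries. We take $c_1=0$. At the start of the phase, set $\xi=c_j$.

Before round $k=0,\dots,\tau-1$ of the phase, we have $V_j=W_j$ and $V_j'(\xi)=c_j$, and no answered query lies in $(\xi-\gamma_k,\xi+\gamma_k)$. Divide $(\xi-\gamma_k^3,\xi+\gamma_k^3)$ into $P+1$ equal open intervals. One of them contains no new query, and its radius is at least $\gamma_{k+1}$. Move the root of both functions to its center, using $\gamma=\gamma_k$. Rename this center $\xi$, and answer the queries.

At the end of the phase, choose $c_{j+1}\in[-1/2,1/2]$. If $j<\nu$, choose it at distance at least $\gamma_0$ from all queries so far, which is possible because there are at most $P\nu\tau$ of them. Move the root of $W_j'$ alone to $\xi-c_{j+1}/B$, using $\gamma=\gamma_\tau$. The points $v_j^*=\xi$ and $w_j^*=\xi-c_{j+1}/B$ lie in $(-1,1)$ and, with $v_0^*=w_0^*=0$, satisfy

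$$V_j'(v_j^*)=W_j'(w_j^*)=c_j=B(v_{j-1}^*-w_{j-1}^*). \tag{14}$$

In the last phase we may take either $c_{\nu+1}=0$ or $c_{\nu+1}=1/2$. This gives two instances with identical answers, whose values of $w_\nu^*$ differ by $1/(2B)$.

*The two instances have no common $\delta$-solution.* Let $(v,w)$ be a $\delta$-solution of one of them, and put $E_j=\max\{|v_j-v_j^*|,|w_j-w_j^*|\}$. Definition 1 gives $\tilde v_j$, within $\delta$ of $v_j$, at which

$$B(v_{j-1}-w_{j-1})+\omega B(v_{j+1}+w_{j+1})+(\tilde v_j-v_j)/2$$

is a subgradient of $V_j$ restricted to $[-1,1]$. The middle term is absent for $j=\nu$. By (14), this number differs from $c_j$ by at most $2BE_{j-1}+\delta$. Since $V_j''\ge3/4$,

$$|v_j-v_j^*|\le\delta+\tfrac43(2BE_{j-1}+\delta).$$

The same estimate holds for $w_j$. Thus $E_j\le3BE_{j-1}+3\delta$, and from $E_0=0$ we get $E_\nu\le(4B)^\nu\delta$. By (12), $E_\nu<1/(4B)$. No point satisfies this for both instances, yet the method returns the same point for both. □

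For fixed even $n$ and fixed $P$, condition (11) allows $\tau=(1/2-o(1))\log\log(1/\delta)$ as $\delta\to0$. Hence $(1/4-o(1))\,n\log\log(1/\delta)$ rounds are necessary. By Theorem 3, $(4+o(1))\,n\log\log(1/\delta)$ rounds suffice when $P\ge8n$.

### 5.2 The number of operations

The lower bound matched by Theorem 4 is due to Renegar [17] and Hochbaum [10]. We include a short proof to show that it holds in our model, with rational inputs.

**Proposition 1.** *Suppose that a deterministic algorithm uses at most $T$ operations, possibly with real constants, and for every rational $a\in[1,4]$ returns a point within $\varepsilon$ of the minimizer $\sqrt a$ of $t^3/3-at$ on $[0,2]$. Then $T=\Omega(\log\log(1/\varepsilon))$.*

*Proof.* Along any computation path, each computed value is a quotient of polynomials in $a$ of degree at most $2^T$. The computation tree has $2^{O(T)}$ nodes. So the nonzero polynomials occurring in its tests and denominators have $2^{O(T)}$ zeros in total.

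Write $a=z^2$. There is a closed interval $J\subset[1,2]$, of length $|J|\ge2^{-O(T)}$, on which a single path is followed. On $J$ the output is $U(z^2)/V(z^2)$ for fixed polynomials $U$ and $V$. The polynomial $H(z)=U(z^2)-zV(z^2)$ has degree at most $D=2^{T+1}+1$. By continuity, $|H|\le\varepsilon M$ on $J$, where $M=\max_{z\in J}|V(z^2)|>0$.

Chebyshev's bound on the growth of polynomials gives $|H|\le(16/|J|)^D\varepsilon M$ on $[-2,2]$. At a point $z\in J$ where $M$ is attained,

$$2M\le|2zV(z^2)|=|H(-z)-H(z)|\le2(16/|J|)^D\varepsilon M.$$

Therefore $\log(1/\varepsilon)\le D\log(16/|J|)=O(T2^T)$. □

Rescaling the variable gives $\Omega(\log\log(R/\varepsilon))$ on an interval of length $R$.

## 6 Conclusions

We have studied a method that keeps the constraints and the quadratic term in its subproblems, and approximates only functions of one variable. Because the coupling is treated exactly, monotonicity forces each subproblem to give correct information on some variable. The iteration count is then at most twice the sum of $n$ one-dimensional counts, plus one. Under Assumption 1 this yields a doubly logarithmic bound from the first iteration, with no hypothesis on the solution. For separable convex polynomial programs with an integer matrix and finite bounds, it shows that the arithmetic complexity depends on the accuracy as $\Theta(\log\log(R/\varepsilon))$.

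We have not tried to optimize the polynomial factor in Theorem 4, and we make no claim about practical performance. Our analysis also assumes exact subproblem solutions. Between two mergings, consecutive subproblems differ in at most one cell per variable, so they are natural candidates for the warm-started solver of [2]. It would be useful to know how inexactly they can be solved without losing the bound of Theorem 3. Another open question is whether a similar bound holds when each nonlinear term depends on two or three variables.

## References

[1] Bertsekas, D.P., Yu, H.: A unifying polyhedral approximation framework for convex optimization. SIAM J. Optim. **21**(1), 333–360 (2011)

[2] Bueno, L.F., Haeser, G., Santos, L.-R.: Towards an efficient augmented Lagrangian method for convex quadratic programming. Comput. Optim. Appl. **76**, 767–800 (2020)

[3] Chubanov, S.: A polynomial-time descent method for separable convex optimization problems with linear constraints. SIAM J. Optim. **26**(1), 856–889 (2016)

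[4] Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**(2), 488–499 (1995)

[5] Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. **34**, 251–264 (1986)

[6] Cui, B., Li, H., Miao, X.: Extending Tardos's theorem to separable convex quadratic programming (2026). arXiv:2610.07465

[7] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[8] den Hertog, D., Jarre, F., Roos, C., Terlaky, T.: A sufficient condition for self-concordance, with application to some classes of structured convex programming problems. Math. Program. **69**, 75–88 (1995)

[9] Ekbatani, F., Natura, B., Végh, L.A.: Circuit imbalance measures and linear programming (2021). arXiv:2108.03616

[10] Hochbaum, D.S.: Lower and upper bounds for the allocation problem and other nonlinear optimization problems. Math. Oper. Res. **19**(2), 390–409 (1994)

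[11] Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM **37**(4), 843–862 (1990)

[12] Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)

[13] Meyer, R.R.: Two-segment separable programming. Management Sci. **25**(4), 385–395 (1979)

[14] Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theoret. Comput. Sci. **12**(3), 315–323 (1980)

[15] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)

[16] Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)

[17] Renegar, J.: On the worst-case arithmetic complexity of approximating zeros of polynomials. J. Complexity **3**(2), 90–113 (1987)

[18] Renegar, J.: On the computational complexity of approximating solutions for real algebraic formulae. SIAM J. Comput. **21**(6), 1008–1025 (1992)

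[19] Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**(2), 250–256 (1986)

[20] Végh, L.A.: A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. SIAM J. Comput. **45**(5), 1729–1761 (2016)

[21] Ye, Y.: Combining binary search and Newton's method to compute real roots for a class of real functions. J. Complexity **10**(3), 271–280 (1994)

Standard facts on subdifferentials and on total unimodularity, used above without comment, can be found in [7] and [12].
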